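\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wh}{\widehat}
\newcommand{\Probe}{\mathrm{Probe}}
\newcommand{\Refine}{\mathrm{Refine}}

\begin{document}

\title[Robustness Analysis and Boundary Crossings]{Probabilistic Robustness Analysis at a Cost Governed by Boundary Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Chen, Zhou and Aravena evaluate a robustness function over the radii $[a/\lambda,a]$, with sample size $N$ at each radius, by at most $(1+T)N$ simulations on average. Here $T=\ln\lambda$ for their robustness function and $T=d\ln\lambda$ for the classical one in dimension $d$. We show that, for every Borel robustness requirement, $O((1+V)N+T\sqrt N)$ simulations on average give a mean square error of at most $1/(4N)$ at each radius. The number $V$, which need not be known, is at most $T$ and at most the number of times a ray can cross the boundary of the requirement. For a bounded number of crossings and $N\ge T^2$, the cost is therefore $O(N)$, whatever the dimension and the range of radii. The implied constant is absolute but large. For $d\ge2$ and $N\ge784$, the bound is of optimal order over the requirements with at most $k$ crossings, for every $k\ge2$. We also give sharp two-sided bounds between the two worst-case probabilities when the requirement holds near the nominal system.
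\end{abstract}

\maketitle

\section{Introduction}

A \emph{robustness function} tells the designer how the probability of meeting a specification varies with the size of the uncertainty. Its values are found by Monte Carlo methods, and each trial may call for an eigenvalue computation or a time-domain simulation. It is thus important to know how much more the whole curve costs than one of its points.

The classical robustness function $\mathbb P$, based on uniform sampling, is due to Barmish, Lagoa and Tempo \cite{BLT}. Over the radii $[a/\lambda,a]$, the sample reuse method of \cite{C0} evaluates it at the cost of fewer than $1+d\ln\lambda$ points, where $d$ is the dimension of the uncertainty \cite{C1}. This bound was extended to arbitrary nested sets in \cite{C2}. In \cite{CZA}, Chen, Zhou and Aravena introduced a second function $\mathscr P$, based on a uniformly distributed radius. They proved that it is no more conservative than $\mathbb P$ and that its cost factor is below $1+\ln\lambda$. To our knowledge, these are the best published bounds for general requirements.

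Our main result, Theorem \ref{upper}, replaces both factors by
\[
O\bigl(1+V+T/\sqrt N\bigr).
\]
Here $T$ is $\ln\lambda$ or $d\ln\lambda$, the mean square error at each radius is at most $1/(4N)$, and $V\le T$ is the mean number of changes of outcome observed along a random ray. Theorem \ref{lower} gives a matching lower bound for the requirements with at most $k\ge2$ crossings per ray, provided that $d\ge2$ and $N\ge784$. Theorem \ref{compare} sharpens the comparison of conservatism in \cite{CZA}.

Several known ideas enter the construction. We sample along rays, as in \cite{CZA} and in directional simulation \cite{Bj}, although we do not locate the boundary on every ray. Telescoping over nested partitions of a parameter range is the multilevel method \cite{HS,Gi}, which was applied to distribution functions in \cite{GNR}. Adaptive refinement \cite{HST} and repeated splitting \cite{GH} have been used to reduce the variance of multilevel estimators of a single probability. Our choice of subintervals is a stopping-time argument of Calder\'on--Zygmund type \cite{CZ}. The main new ingredient is a branching estimator for a binary vector whose cost and average variance are bounded in terms of the number of changes in the vector, regardless of its length.

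The notation is as follows. The uncertainty $\Delta$ lies in $\mathbb R^d$, which carries a norm $\|\cdot\|$, and $\mathcal B_r=\{\Delta:\|\Delta\|\le r\}$. A \emph{requirement} is a Borel function $\I:\mathbb R^d\to\{0,1\}$, equal to $1$ where the specification is met. A \emph{simulation} is one evaluation of $\I$. The random direction $U$ is obtained by normalizing a uniform sample of $\mathcal B_1$, and $\phi(r)=\Pr\{\I(rU)=1\}$. We write $\one\{\cdot\}$ for the indicator of an event and $|Q|$ for the size of a finite set.

\subsection{The Redundancy of Radial Sampling}
Take $d=50$ and $\lambda=10$, and suppose that the requirement holds on a convex set containing the origin. To evaluate $\mathbb P$ by sample reuse along rays, one spends about $116$ simulations per ray. Yet the outcomes on a ray change at most once. If this is known, bisection reduces the cost to its logarithm. Bisection fails as soon as two changes are possible, because a short interval of violation cannot be seen from outside. We shall remove the redundancy without prior knowledge of the requirement and without a logarithmic loss.

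Section 2 recalls the robustness functions, and Section 3 defines $V$. The two functions are compared in Section 4. Section 5 describes the algorithms, Section 6 states their complexity, and Section 7 gives examples. The theorems are proved in the appendices.

\section{Robustness Functions}

\subsection{Existing Results}
For $\alpha>0$ put
\[
P_\alpha(r)=\frac{\alpha}{r^\alpha}\int_0^r\phi(\rho)\rho^{\alpha-1}\,d\rho,
\qquad
\underline P_\alpha(\gamma)=\inf_{0<r\le\gamma}P_\alpha(r).
\]
Then $\mathscr P=P_1$ and $\mathbb P=P_d$, and we write $\underline{\mathscr P}$ and $\underline{\mathbb P}$ accordingly. Both infima are worst-case probabilities of meeting the requirement, given $\|\Delta\|\le\gamma$, over families of radially symmetric distributions. For $\underline{\mathbb P}$, the density of $\Delta$ is non-increasing in $\|\Delta\|$ \cite{BLT}. For $\underline{\mathscr P}$, the density of $\|\Delta\|$ is non-increasing, and
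\begin{equation}\label{old}
\underline{\mathscr P}(\gamma)\ge\underline{\mathbb P}(\gamma)
\end{equation}
by \cite[Theorem 1]{CZA}.

Fix $a>0$ and $\lambda>1$, and set
\[
T=\alpha\ln\lambda,\qquad r(t)=\frac a\lambda\,e^{t/\alpha}.
\]
The radii $[a/\lambda,a]$ correspond to $t\in[0,T]$, and the function to be estimated is
\begin{equation}\label{P}
P(t):=P_\alpha(r(t))=\int_{-\infty}^te^{s-t}\phi(r(s))\,ds.
\end{equation}
It is $1$-Lipschitz, since it is absolutely continuous and $P'(t)=\phi(r(t))-P(t)$ almost everywhere.

\subsection{Accuracy and Cost}
An algorithm may choose its simulations at random and in the light of earlier outcomes. After the last one it returns a function $\wh P$ on $[0,T]$.

\begin{definition}
Let $N$ be a positive integer. An algorithm is \emph{$N$-accurate} for a requirement if
\[
\E\bigl[(\wh P(t)-P(t))^2\bigr]\le\frac1{4N}\qquad\text{for all }t\in[0,T].
\]
Its \emph{equivalent number of grid points} $m_{\rm eq}$ is the expected number of simulations divided by $N$.
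\end{definition}

The cost measure is that of \cite{CZA}, and it counts simulations only. Sample reuse has mean square error $P(1-P)/N$ at the grid points, and its $m_{\rm eq}$ tends to $1+T$ as the grid is refined. Our criterion is the worst-case value of that error. It concerns absolute accuracy, and we make no claim about the relative error of small risks.

\section{Radial Paths and Crossings}

The radial sampling of \cite{CZA} draws a radius uniformly from $[0,a]$, then another below it, and so on. If the grid is dispensed with, these radii form a Poisson process in the variable $t$. We use this form for every $\alpha$.

Take a Poisson process of unit rate on $(-\infty,T]$, independent of $U$, and let $\sigma(t)$ be its last point not exceeding $t$. The \emph{radial path} is
\[
Y(t)=\I\bigl(r(\sigma(t))\,U\bigr),\qquad 0\le t\le T.
\]
It is a right-continuous step function. Since $t-\sigma(t)$ is exponential with mean one, (\ref{P}) gives $\E Y(t)=P(t)$. Drawing $U$ and the Poisson points takes no simulation. Reading one value of $Y$ takes at most one, and reading the whole path takes $1+T$ on average.

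\begin{definition}
The number $V$ is the expected number of jumps of $Y$ in $(0,T]$. A requirement has \emph{at most $k$ crossings} if, for each unit vector $\Delta$, one can delete at most $k$ points from $(0,a]$ so that $\rho\mapsto\I(\rho\Delta)$ is constant on each remaining interval.
\end{definition}

Jumps occur only at Poisson points, and given $U$ these points almost surely avoid the deleted ones. Hence
\begin{equation}\label{V}
V\le T\ \text{ always},\qquad V\le k\ \text{ if there are at most $k$ crossings}.
\end{equation}
In the data structure of \cite{CZA}, $1+V$ is the mean number of rows needed to \emph{store} a path. Our aim is to bring the number of simulations down to the same order.

\section{Comparison of Robustness Functions}

Inequality (\ref{old}) does not say how much is gained by passing from $\underline{\mathbb P}$ to $\underline{\mathscr P}$. The least and the greatest possible gains are as follows.

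\begin{theorem}\label{compare}
Let $d\ge2$ and $0<r_0\le\gamma$. Suppose that the requirement holds for $\|\Delta\|<r_0$, and put $p=\underline{\mathbb P}(\gamma)$. Then $(r_0/\gamma)^d\le p\le1$ and
\[
p+\frac{r_0}{\gamma}\bigl(1-p^{1-1/d}\bigr)\ \le\ \underline{\mathscr P}(\gamma)\ \le\ p^{1/d}.
\]
For every $p$ in this range, each bound is attained by such a requirement.
\end{theorem}

The proof is in Appendix A. One may take for $r_0$ any positive lower bound on the deterministic robustness margin that does not exceed $\gamma$. In particular, (\ref{old}) is strict whenever $d\ge2$, the margin is positive and $p<1$.

\section{Computational Algorithms}

The main algorithm uses a few complete paths to choose a grid. All further paths are read on that grid, most of them at very few points. We describe its two subroutines first.

Both work on a set of consecutive integers whose size is a power of $4$. Split this set into four equal intervals, and continue until single points are reached. The set and all these intervals are called \emph{cells}. A cell $Q$ is a \emph{child} of the cell $Q^+$ from which it was split.

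\subsection{Probing}\label{probing}
Let $R$ be a cell with $|R|\ge4$ and let $y\in\{0,1\}^R$. Write $\bar y_Q$ for the mean of $y$ over $Q$, and $J(y)$ for the number of adjacent pairs in $R$ with unequal entries.

For a cell $Q\subseteq R$ and a guess $c\in\{0,1\}$, the subroutine $\Probe(Q,c)$ returns a number $Z_F$ for every cell $F\subseteq Q$. If $|Q|=1$, it returns zero. Otherwise it returns the average of two independent executions of the following \emph{trial}.

\noindent\hrulefill
\begin{itemize}
\item Set all $Z_F\leftarrow0$. Draw $u$ uniformly from $Q$ and read $y_u$. If $y_u=c$, end the trial.
\item For $i=1,2,\dots$, with $Q^i$ the cell of size $4^{-i}|Q|$ containing $u$:
 \begin{itemize}
 \item Let $Z'\leftarrow\Probe(Q^i,1-c)$.
 \item Add $4^i(1-2c+Z'_F)$ to $Z_F$ for every cell $F\subseteq Q^i$.
 \item Read $y$ at a new uniform point of $Q^i$. If the value is not $c$, end the trial.
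 \end{itemize}
\end{itemize}
\noindent\hrulefill

The loop ends at the latest when $Q^i=\{u\}$, and $Z_Q$ is always zero. To \emph{probe $y$ on $R$} means to read $y$ at a uniform point of $R$, call the value $c$, and execute $\Probe(R,c)$.

The first reading of a trial usually spares us the descent through the levels. Averaging two trials halves the variance at each reversal of the guess, which makes the contributions of one change of $y$ summable over the levels.

To express this, let $B_Q$, $Q\subseteq R$, be independent Bernoulli variables with means $\bar y_Q$. Let $s_Q$ count the changes of value of these variables along the chain of cells from $R$ down to $Q$. For $Q,F\subsetneq R$ define
\begin{equation}\label{G}
\begin{aligned}
w_Q&=\E\bigl[2^{-s_Q}\one\{B_Q\ne B_{Q^+}\}\bigr],\\
G_F(y)&=\one\{J(y)\ge1\}+2\sum_{Q:\,F\subseteq Q\subsetneq R}\frac{|R|}{|Q|}\,w_Q .
\end{aligned}
\end{equation}
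We shall see that $G_F(y)$ bounds the second moment of $Z_F$. If $y$ is known, these numbers are computed in one downward pass, carrying $\E[2^{-s_Q}\one\{B_Q=b\}]$ for $b=0,1$.

\subsection{Refining}\label{refining}
Probing is accurate on average over a cell, but it may be poor at some points. The second subroutine finds those points and treats them again.

Let $n\ge4$ be a power of $4$. Let $y$ be a random binary vector on $R_0=\{1,\dots,n\}$, of which independent copies can be read entry by entry. Read $n^2$ copies, each at an independent uniform point, and let $\wh\mu_{R_0}$ be the average. Then execute $\Refine(R_0,0)$, where $\Refine(R,g)$ is the following procedure.

\noindent\hrulefill
\begin{itemize}
\item \emph{Training.} Read $n$ new copies of $y$ at all points of $R$. Let $\wh J$ and $\wh G_F$ be the averages of $J$ and $G_F$ over their restrictions to $R$.
\item \emph{Selection.} Call $F\subsetneq R$ \emph{heavy} if $\wh G_F>1216\,\wh J$. The \emph{stopping cells} are the maximal cells in $R$ that have a heavy child. The \emph{exit cells} are the stopping cells and the single points of $R$ outside them.
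\item \emph{Estimation.} Probe $m_R=2^g(n|R|+n^2\wh J)$ new copies of $y$ on $R$. For each exit cell $F$, let $\wh\mu_F$ be $\wh\mu_R$ plus the average of the outputs $Z_F$.
\item \emph{Recursion.} Execute $\Refine(S,g+1)$ for every stopping cell $S$.
\end{itemize}
\noindent\hrulefill

Lemma \ref{block} shows that the recursion ends, with an unbiased estimate $\wh\mu_{\{u\}}$ of $\E y_u$ for each $u$.

\subsection{Branching Radial Algorithm (BRA)}
The input is $\alpha,a,\lambda,N$.

\noindent\hrulefill
\begin{itemize}
\item Let $n$ be the power of $4$ with $140\sqrt N\le n<560\sqrt N$.
\item Read $n$ independent \emph{pilot} paths completely. Let $\tau_1<\dots<\tau_M$ be all their jump times, and let $\tau_0=0$.
\item Cut the list $\tau_0,\dots,\tau_M$ into consecutive blocks of length $n$, filling the last block with repetitions of $\tau_M$.
\item Apply Section \ref{refining} to each block. A copy of $y$ consists of the values of a new path at the times in the block.
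\item For $t\in[0,T]$, return as $\wh P(t)$ the estimate at the first occurrence of $\tau(t):=\max\{\tau_\ell:\tau_\ell\le t\}$.
\end{itemize}
\noindent\hrulefill

\subsection{Combined Algorithm}\label{combined}
When $V$ is comparable to $T$, ordinary importance sampling is preferable. Put $\Lambda=1+T/2$, and let $f$ be the probability density equal to $e^s/\Lambda$ for $s<0$ and to $1/(2\Lambda)$ on $[0,T]$. The \emph{weighted algorithm} averages $\lceil\Lambda N\rceil$ independent copies of the function
\begin{equation}\label{weighted}
X(t)=\frac12+\Bigl(\I(r(S)U)-\frac12\Bigr)\frac{e^{S-t}\,\one\{S\le t\}}{f(S)},
\end{equation}
where $S$ has density $f$ and is independent of $U$.

Let $C_1=102\cdot560^2$. The \emph{combined algorithm} reads $\lceil\sqrt N\rceil$ paths completely and computes their mean number of jumps $\wh V$. With new samples, it then runs the BRA if $C_1(1+\wh V)<\Lambda$, and the weighted algorithm otherwise.

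\section{Computational Complexity}

Recall that $T=\ln\lambda$ for $\mathscr P$ and $T=d\ln\lambda$ for $\mathbb P$.

\begin{theorem}\label{upper}
There is an absolute constant $C$ with the following property. For all $d$, $\alpha$, $a$, $\lambda$, $N$ and every Borel requirement, the combined algorithm is $N$-accurate and
\begin{equation}\label{main}
m_{\rm eq}\le C\Bigl(1+V+\frac{T}{\sqrt N}\Bigr).
\end{equation}
Moreover, with the other data fixed,
\begin{equation}\label{limit}
\limsup_{N\to\infty}m_{\rm eq}\le\min\Bigl\{C(1+V),\ 1+\frac T2\Bigr\}.
\end{equation}
\end{theorem}

The proof is in Appendix B. By (\ref{V}), the bound (\ref{main}) is never of larger order than the bound $1+T$ of \cite[Theorems 3 and 4]{CZA} and \cite[Theorem 1]{C1}. With at most $k$ crossings and $N\ge T^2$, it is at most $C(k+2)$, which involves neither $d$ nor $\lambda$. By (\ref{limit}), the limiting cost is below $1+T$ for every requirement.

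Our proof gives $C=10^8$, and we have not tried to reduce this value. Thus (\ref{main}) is a statement about the order of growth. For moderate $T$, the saving comes from the weighted algorithm, which by itself has $m_{\rm eq}<1+T/2+1/N$.

The order in (\ref{main}) cannot be lowered.

\begin{theorem}\label{lower}
Let $d\ge2$, $k\ge2$ and $N\ge784$ be integers. Suppose that an algorithm is $N$-accurate for every requirement with at most $k$ crossings. Then, for some such requirement,
\[
m_{\rm eq}\ge\frac1{600}\Bigl(\min\{k,1+T\}+\frac T{\sqrt N}\Bigr).
\]
\end{theorem}

The proof is in Appendix C. Under these assumptions, Theorems \ref{upper} and \ref{lower} and (\ref{V}) show that the least worst-case expected number of simulations is, up to absolute constants,
\[
N\min\{k,1+T\}+T\sqrt N ,
\]
and that one algorithm attains it for all $k$.

It was suggested in \cite[Section 6]{CZA} that the cost of $\mathbb P$ be reduced by computing it from $\mathscr P$ through an integral transform. Theorem \ref{lower}, with $\alpha=d$ and $k\ge1+T$, shows that no method can remove the factor $d\ln\lambda$ for all requirements at the same accuracy. Theorem \ref{upper} removes it from the leading term when the number of crossings is bounded.

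The worst-case probabilities call for accuracy at all radii at once. This follows from the usual median argument.

\begin{corollary}
Let $\epsilon,\delta\in(0,1)$. For every Borel requirement, an expected number
\[
O\Bigl(\Bigl(\frac{1+V}{\epsilon^2}+\frac T\epsilon\Bigr)\ln\frac{2+2T/\epsilon}{\delta}\Bigr)
\]
of simulations yields a function that, with probability at least $1-\delta$, is within $\epsilon$ of $P_\alpha$ throughout $[a/\lambda,a]$. If the requirement holds on $\mathcal B_{a/\lambda}$, then on the same event its running minimum is within $\epsilon$ of $\underline P_\alpha$ throughout $[a/\lambda,a]$.
\end{corollary}

\begin{proof}
Take a uniform grid of $m\le2+2T/\epsilon$ points in $[0,T]$, including both ends, with mesh at most $\epsilon/2$. Let $N=\lceil4/\epsilon^2\rceil$. At a grid point, one run errs by more than $\epsilon/2$ with probability at most $1/4$. By Hoeffding's inequality, the median of an odd number $j\ge8\ln(m/\delta)$ of independent runs does so with probability at most $e^{-j/8}\le\delta/m$. Extend the medians as a step function, and use the union bound and the Lipschitz property of $P$. For the last assertion, note that $P_\alpha=1$ on $(0,a/\lambda]$.
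\end{proof}

\section{Examples}

Suppose first that $\{\I=1\}$ is star-shaped about the origin, as it is for a linear matrix inequality in $\Delta$ that holds at $\Delta=0$. There is at most one crossing, so $O(N+T\sqrt N)$ simulations suffice. An instance is the test problem of \cite[Section 7]{CZA}. It concerns the stability of the $\nu\times\nu$ matrix $-10I+\sum_{\ell=1}^{d}q_\ell\sqrt\ell\,W$, where all entries of $W$ equal one. This matrix is stable exactly on the half-space $\nu\sum_\ell q_\ell\sqrt\ell<10$.

Next, let the requirement be a Boolean combination of polynomial inequalities whose degrees add up to $k$. On a ray, each polynomial either vanishes identically or has no more zeros than its degree. Hence $V\le k$ in every dimension.

Finally, let $A(\Delta)$ be a real or complex $\nu\times\nu$ matrix, affine in $\Delta$, with $A(0)$ Hurwitz, and require $A(\Delta)$ to be Hurwitz. Along a ray,
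\[
\det\bigl(A(\rho\Delta)\otimes I+I\otimes\overline{A(\rho\Delta)}\bigr)
\]
is a polynomial in $\rho$ of degree at most $\nu^2$. It is nonzero at $\rho=0$ and vanishes whenever $A(\rho\Delta)$ has an eigenvalue on the imaginary axis. Stability cannot change between its zeros, so $V\le\nu^2$ for every range of radii.

\section{Conclusion}

At a fixed absolute accuracy, the leading term in the cost of a robustness function is controlled by the number of changes of outcome along a ray. When that number is bounded, the dimension and the range of radii enter only through a term of order $T\sqrt N$, which pays for the search for thin shells of violation. Under the assumptions of Theorem \ref{lower}, both terms are necessary. Reducing the constant in (\ref{main}) to a practical size remains open.

\appendix

\section{Proof of Theorem \ref{compare}}

Let $h(r)=\int_0^r\phi(\rho)\,d\rho=r\mathscr P(r)$. Since $h(\rho)\le\rho$,
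\[
h(r)^d=d\int_0^rh(\rho)^{d-1}\phi(\rho)\,d\rho\le r^d\,\mathbb P(r).
\]
Thus $\mathscr P\le\mathbb P^{1/d}$, and taking infima gives the upper bound.

For the lower bound we use the transform of \cite[Theorem 2]{CZA},
\begin{equation}\label{transform}
\mathscr P(r)=\frac{\mathbb P(r)}d+\frac{d-1}{d\,r}\int_0^r\mathbb P(s)\,ds .
\end{equation}
It holds for all Borel requirements, because Fubini's theorem gives
\[
\int_0^r\mathbb P(s)\,ds=\frac d{d-1}\int_0^r\phi(\rho)\bigl(1-(\rho/r)^{d-1}\bigr)\,d\rho .
\]
Since $\phi=1$ on $(0,r_0)$, we have $\mathbb P(r)\ge\min\{1,(r_0/r)^d\}$. Hence $p\ge(r_0/\gamma)^d$, and
\[
\mathbb P(r)\ge\mathbb P_*(r):=\max\bigl\{p,\min\{1,(r_0/r)^d\}\bigr\}\qquad(0<r\le\gamma).
\]
Put $r_1=r_0p^{-1/d}\in[r_0,\gamma]$. Let $\phi_*$ equal $1$ on $(0,r_0)$, $0$ on $[r_0,r_1)$ and $p$ on $[r_1,\infty)$. The classical robustness function of $\phi_*$ is $\mathbb P_*$. On the same three intervals, the other robustness function $\mathscr P_*$ of $\phi_*$ equals
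\[
1,\qquad \frac{r_0}r,\qquad p+\frac{r_0}{r}\bigl(1-p^{1-1/d}\bigr).
\]
It is continuous and non-increasing. By (\ref{transform}), $\mathscr P(r)\ge\mathscr P_*(r)\ge\mathscr P_*(\gamma)$ for $r\le\gamma$, which is the lower bound.

Now let $p\in[(r_0/\gamma)^d,1]$ be given. As $d\ge2$, the law of $U$ has no atoms, so some Borel set of directions has probability $p$. Therefore $\phi_*$ comes from a requirement, and this requirement attains the lower bound. The requirement $\|\Delta\|<\gamma p^{1/d}$ attains the upper bound. \qed

\section{Proof of Theorem \ref{upper}}

In the first three lemmas $y\in\{0,1\}^R$ is fixed, and $J=J(y)$. A cell is \emph{mixed} if $y$ is not constant on it. Every mixed cell contains one of the $J$ unequal adjacent pairs.

\begin{lemma}\label{moments}
If $y$ is probed on $R$, then $\E Z_F=\bar y_F-\bar y_R$ and $\E Z_F^2\le G_F(y)$ for every cell $F\subsetneq R$.
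\end{lemma}

\begin{proof}
Fix $F$ and consider $\Probe(Q,c)$ with $Q\supsetneq F$. Let $Q=Q_0\supset Q_1\supset\dots\supset Q_l=F$ be the chain of cells between them. Let $q_i$ be the fraction of entries in $Q_i$ that differ from $c$, and put
\[
\omega_i=q_i\prod_{1\le j<i}(1-q_j),\qquad 1\le i\le l.
\]
Let $\chi_i$ indicate that the loop of a given trial calls $\Probe(Q_i,1-c)$. This happens exactly when $u\in Q_i$, $y_u\ne c$, and the new readings in $Q_1,\dots,Q_{i-1}$ all equal $c$. Hence
\begin{equation}\label{chi}
\E\chi_i=4^{-i}\omega_i .
\end{equation}
The output of the trial at $F$ is
\[
D=\sum_{i=1}^l\chi_i4^i\bigl(1-2c+Z^{(i)}_F\bigr),
\]
where $Z^{(i)}$ is an output of $\Probe(Q_i,1-c)$. The $Z^{(i)}$ may be taken independent of one another and of $(\chi_1,\dots,\chi_l)$, and $Z^{(l)}_F=0$.

We show by induction on $l$ that $\E D=\bar y_F-c$, that is, $\E D=(1-2c)q_l$. For $i<l$, the induction hypothesis gives $\E[1-2c+Z_F^{(i)}]=\bar y_F-c$. Thus
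\[
\E D=(1-2c)\Bigl(q_l\sum_{i<l}\omega_i+\omega_l\Bigr)=(1-2c)q_l,
\]
because $\sum_{i<l}\omega_i=1-\prod_{1\le j<l}(1-q_j)$. When $y$ is probed on $R$, the initial guess has mean $\bar y_R$. This proves the first assertion.

Let $v(Q,c)$ be the variance of the output of $\Probe(Q,c)$ at $F$, so that $v(Q,c)=\frac12\Var D$ and $v(F,\cdot)=0$. The conditional mean of $D$ given the $\chi_i$ is at most $\sum_i\chi_i4^i$ in absolute value. This sum is at most $4/3$ times its largest term, so its square is at most $2\sum_i\chi_i16^i$. The law of total variance and (\ref{chi}) give
\begin{equation}\label{rec}
v(Q,c)\le\sum_{i=1}^l4^i\omega_i\Bigl(1+\frac12v(Q_i,1-c)\Bigr).
\end{equation}
With the variables of Section \ref{probing}, define
\[
\Phi(Q,c)=2\,\E\sum_{i=1}^l4^i\,2^{-(s_{Q_i}-s_Q)}\one\{B_{Q_i}\ne B_{Q_{i-1}}\},
\]
where $B_Q$ is set equal to $c$, and let $\Phi(F,\cdot)=0$. The first change in the sequence $c,B_{Q_1},\dots,B_{Q_l}$ occurs at index $i$ with probability $\omega_i$. Conditioning on this index shows that $\Phi$ satisfies (\ref{rec}) with equality. Hence $v\le\Phi$ by induction. Since the initial guess $c$ has the law of $B_R$,
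\[
\E Z_F^2\le\E(\bar y_F-c)^2+\E\,\Phi(R,c)\le G_F(y).\qedhere
\]
\end{proof}

\begin{lemma}\label{Gprop}
For cells $F'\subseteq F\subsetneq R$,
\[
G_F\le G_{F'},\qquad G_F\le\frac{4|R|}{3|F|},\qquad \sum_{u\in R}G_{\{u\}}\le19J|R| .
\]
\end{lemma}

\begin{proof}
The first inequality is immediate from (\ref{G}), and the second follows from $w_Q\le\frac12$. For the third it suffices to show that $\sum_{Q\subsetneq R}w_Q\le9J$. Note that
\[
w_Q=\tfrac12\E\bigl[2^{-s_{Q^+}}\one\{B_Q\ne B_{Q^+}\}\bigr].
\]
For a cell $S$ with $|S|\ge4$, let $W_S$ be the sum of $w_Q$ over its four children. Their means average to $\bar y_S$, so
\[
\sum_{Q:\,Q^+=S}\Pr\{B_Q\ne B_S\}=8\bar y_S(1-\bar y_S).
\]
Consequently $W_S=0$ unless $S$ is mixed, and $W_R\le4\bar y_R(1-\bar y_R)\le J$.

Let $S\ne R$. Then $s_S\ge s_{S^+}$, and $s_{S^+}$ is independent of the variables attached to $S$ and its children. Therefore
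\[
W_S\le4\,\E[2^{-s_{S^+}}]\,\bar y_S(1-\bar y_S).
\]
Conditioning on the variables of the cells strictly containing $S$ gives
\[
w_S\ge\tfrac12\E[2^{-s_{S^+}}]\min\{\bar y_S,1-\bar y_S\}.
\]
It follows that $W_S\le8w_S$.

The cells containing a given adjacent pair form a chain descending from $R$. Along it, the $j$-th change of the Bernoulli variables has weight $2^{-j}$, so the numbers $w_S$ on the chain add up to at most $1$. The mixed cells are covered by $J$ such chains. Hence $\sum_Qw_Q=\sum_SW_S\le J+8J$.
\end{proof}

\begin{lemma}\label{cost}
Probing $y$ on $R$ takes at most $3+12J$ readings on average.
\end{lemma}

\begin{proof}
Charge to each call of $\Probe$ the first readings of its two trials. Charge also the reading that follows it in the loop or, for the initial call, the reading that precedes it. This accounts for all readings, with at most three per call.

Let $F$ lie $l$ levels below $Q$. An execution of $\Probe(Q,c)$ contains on average at most $2^{-l}$ calls on $F$, counting itself if $l=0$. Indeed, for $l\ge1$, induction and (\ref{chi}) bound this mean by
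\[
2\sum_{i=1}^l4^{-i}\omega_i\,2^{-(l-i)}\le2^{-l}\sum_{i=1}^l\omega_i\le2^{-l}.
\]

In every call $\Probe(Q,c)$ that is actually made, the value $c$ occurs in $Q$. When a trial makes a call on $Q^i$, the parent of $Q^i$ contains $u$, where the value is $1-c$. It also contains the value $c$: for $i=1$ by the preceding remark, and for $i>1$ because the trial has not ended. So every call but the initial one is made on a child of a mixed cell. Each level has at most $4J$ such children. The mean number of calls is therefore at most $1+\sum_{l\ge1}4J2^{-l}=1+4J$.
\end{proof}

\begin{lemma}\label{block}
In the setting of Section \ref{refining}, let $p_\ell=\Pr\{y_\ell\ne y_{\ell-1}\}$ and $H=(n\sum_{\ell=2}^np_\ell^2)^{1/2}$. The procedure terminates and takes at most $34n^2(1+H^2)$ readings on average. For every $u\in R_0$,
\[
\E\wh\mu_{\{u\}}=\E y_u,\qquad \Var\wh\mu_{\{u\}}\le\frac{4869}{n^2}.
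\]
\end{lemma}

\begin{proof}
Consider one call $\Refine(R,g)$. Since $1216=19\cdot64$, Lemma \ref{Gprop} shows that at most $|R|/64$ points of $R$ are heavy; if $\wh J=0$, none is. By the same lemma, every point of a heavy cell is heavy. The stopping cells are disjoint, and at least a quarter of the points of each are heavy. So their total size is at most $|R|/16$.

It follows that the exit cells partition $R$ into proper subcells and that the recursion terminates. The cells treated with index $g$ are disjoint and have total size at most $16^{-g}n$. No exit cell is heavy, for otherwise its parent would lie in a stopping cell.

\emph{Mean and variance.} The training data determine all the cells and the numbers $m_R$. They are independent of the copies and the random choices used for estimation. Condition on all training data, and let $R_0\supset R_1\supset\cdots$ be the sequence ending in $\{u\}$ in which $R_{g+1}$ is an exit cell of $R_g$. Then $\wh\mu_{\{u\}}$ is the sum of $\wh\mu_{R_0}$ and one average of outputs for each step. These terms are independent. By Lemma \ref{moments}, their means are $\E\bar y_{R_0}$ and $\E\bar y_{R_{g+1}}-\E\bar y_{R_g}$, which add up to $\E y_u$. The variance of $\wh\mu_{\{u\}}$ is thus the expected sum of their conditional variances.

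Write $R=R_g$. For $F\subsetneq R$, let $\Gamma_F$ be the mean of $G_F$ for a new copy of $y$ restricted to $R$. Put $\xi_F=(\wh G_F-\Gamma_F)^2/\Gamma_F$, with $\xi_F=0$ if $\Gamma_F=0$. Expanding the square gives $\Gamma_F\le2\wh G_F+\xi_F$. As $R_{g+1}$ is not heavy, the conditional variance of step $g$ is at most
\begin{equation}\label{step}
\frac{\Gamma_{R_{g+1}}}{m_R}\le\frac{2432}{2^gn^2}+\frac1{2^gn|R|}\sum_{F:\,u\in F\subsetneq R}\xi_F .
\end{equation}
Given the earlier training data, which determine $R$, the number $\wh G_F$ is an average of $n$ independent variables with mean $\Gamma_F$ and values in $[0,4|R|/(3|F|)]$. Hence $\xi_F$ has conditional mean at most $4|R|/(3n|F|)$. The sum in (\ref{step}) then has conditional mean at most $16|R|/(9n)\le2|R|/n$. Therefore
\[
\Var\wh\mu_{\{u\}}\le\frac1{4n^2}+\sum_{g\ge0}\frac{2434}{2^gn^2}\le\frac{4869}{n^2}.
\]

\emph{Cost.} Let $\kappa_R$ be the sum of $p_\ell$ over the adjacent pairs in $R$. This is the mean number of changes of a new copy on $R$. By the Cauchy--Schwarz inequality, the numbers $\kappa_R$ of the cells with index $g$ add up to at most $4^{-g}H$. In particular $\kappa_R\le H$. By Lemma \ref{cost}, given $R$, training and estimation on $R$ take on average at most
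\[
n|R|+2^g(n|R|+n^2\kappa_R)(3+12H)
\]
readings. Adding these bounds and the initial $n^2$ readings, we obtain at most
\[
n^2\Bigl[1+\frac{16}{15}+\Bigl(\frac87+2H\Bigr)(3+12H)\Bigr]\le34n^2(1+H^2).\qedhere
\]
\end{proof}

\begin{lemma}\label{pilot}
Given the $n$ pilot paths, let $p_\ell$ be the probability that a new path has $Y(\tau_\ell)\ne Y(\tau_{\ell-1})$. Then, for every $t\in[0,T]$,
\[
\E M=nV,\qquad \E\bigl(P(t)-P(\tau(t))\bigr)^2\le\frac2{n^2},\qquad \E\sum_{\ell=1}^Mp_\ell^2\le\frac{2V}n .
\]
\end{lemma}

\begin{proof}
Independent Poisson processes almost surely have no common point. So different paths have different jump times, and $\E M=nV$.

Let $b(t)$ be the conditional probability that a new path jumps in $(\tau(t),t]$. Then $|P(t)-P(\tau(t))|\le b(t)$. Add two independent paths to the pilot paths, and let $L_i$ be the last jump time of path $i$ in $(0,t]$, or $0$ if there is none. Then
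\begin{equation}\label{exch}
\E b(t)^2=\Pr\Bigl\{\min(L_{n+1},L_{n+2})>\max_{i\le n}L_i\Bigr\}\le\binom{n+2}{2}^{-1},
\end{equation}
because the corresponding events for the different pairs of indices are disjoint and equally likely. This gives the second assertion.

Define $b^{(i)}$ like $b$, but with pilot path $i$ left out. If $\tau_\ell$ is a jump time of path $i$, no other pilot path jumps in $(\tau_{\ell-1},\tau_\ell]$, so $p_\ell\le b^{(i)}(\tau_\ell)$. The function $b^{(i)}$ is independent of path $i$. Condition on that path and apply (\ref{exch}), with $n-1$ in place of $n$, at each of its jump times. Summing over $i$ yields
\[
\E\sum_{\ell=1}^Mp_\ell^2\le nV\binom{n+1}2^{-1}\le\frac{2V}{n}.\qedhere
\]
\end{proof}

We now combine the lemmas, beginning with the BRA. Given the pilot paths, Lemma \ref{block} shows that $\wh P(t)$ has mean $P(\tau(t))$ and variance at most $4869/n^2$. By Lemma \ref{pilot} and $n\ge140\sqrt N$,
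\[
\E(\wh P(t)-P(t))^2\le\frac{4871}{n^2}\le\frac1{4N}.
\]
The number of blocks is at most $1+M/n$, whose mean is $1+V$. The sum of $H^2$ over the blocks is at most $n\sum_{\ell=1}^Mp_\ell^2$, whose mean is at most $2V$. Including the pilot paths, the expected number of simulations is at most
\[
n(1+T)+34n^2(1+3V).
\]
Since $n<560\sqrt N$, the BRA has $m_{\rm eq}\le C_1(1+V+T/\sqrt N)$.

For the weighted algorithm, (\ref{P}) and (\ref{weighted}) give $\E X(t)=P(t)$ and
\[
\Var X(t)\le\frac14\int_{-\infty}^t\frac{e^{2(s-t)}}{f(s)}\,ds
=\frac\Lambda4\bigl(e^{-2t}+(1-e^{-2t})\bigr)=\frac\Lambda4 .
\]
So it is $N$-accurate as well. The choice between the two algorithms is independent of the samples they use, and hence the combined algorithm is $N$-accurate.

By Markov's inequality, the weighted algorithm is chosen with probability at most $C_1(1+V)/\Lambda$. It takes at most $2\Lambda N$ simulations. Thus the combined algorithm has
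\[
m_{\rm eq}\le\frac{2(1+T)}{\sqrt N}+C_1\Bigl(1+V+\frac T{\sqrt N}\Bigr)+2C_1(1+V),
\]
which gives (\ref{main}) with $C=3C_1+2<10^8$.

Finally, let $\pi_N$ be the probability that the BRA is chosen. As $N\to\infty$,
\[
m_{\rm eq}\le\pi_NC_1(1+V)+(1-\pi_N)\Lambda+o(1).
\]
By the law of large numbers, $\pi_N\to1$ if $C_1(1+V)<\Lambda$, and $\pi_N\to0$ if $C_1(1+V)>\Lambda$. If the two numbers are equal, $\pi_N$ is irrelevant. This proves (\ref{limit}). \qed

\section{Proof of Theorem \ref{lower}}

By the \emph{shell} $(s,t]$ we mean the set $\{\Delta:r(s)<\|\Delta\|\le r(t)\}$. Fix an algorithm as in the theorem.

\begin{lemma}\label{thin}
For the requirement $\I\equiv1$, we have $m_{\rm eq}\ge T/(6\sqrt N)-1/(2N)$.
\end{lemma}

\begin{proof}
Let $h=3/\sqrt N<1$. For $1\le j\le\lfloor T/h\rfloor$, let $\I_j$ vanish exactly on the shell $(jh-h,jh]$. This requirement has at most two crossings, and for it $P(jh)=e^{-h}$.

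Run the algorithm on $\I$ and on $\I_j$ with the same random choices. Let $A_j$ be the event that the first run makes no simulation in that shell. On $A_j$ the outputs agree, so the two squared errors at $jh$ add up to at least $(1-e^{-h})^2/2\ge h^2/8$. Accuracy gives $\Pr(A_j)h^2/8\le1/(2N)$, that is, $\Pr(A_j)\le4/9$. The shells are disjoint, so the first run takes at least $\frac12\lfloor T/h\rfloor$ simulations on average.
\end{proof}

The next proof uses the change of measure argument familiar from bandit problems; see, for example, \cite{KCG}.

\begin{lemma}\label{thick}
Let $m=\min\{k-1,\lfloor T\rfloor+1\}$. Some requirement with at most $k$ crossings has $m_{\rm eq}\ge m/294$.
\end{lemma}

\begin{proof}
Since $d\ge2$, the unit sphere can be partitioned into $N$ Borel sets of probability $1/N$ under $U$. The corresponding cones cut each of the shells $(i-1,i]$, $0\le i<m$, into $N$ pieces. Give the pieces independent labels in $\{0,1\}$. Let $\I$ equal the label on each piece, and $1$ elsewhere. Every such requirement has at most $m+1\le k$ crossings.

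Under $\Pr_*$, all labels are fair. Under $\Pr_i$, those in the shell $(i-1,i]$ have mean $\frac12+\eta$, where $\eta=7/\sqrt N\le\frac14$, and the others are fair. If $\theta_j$ is the average label in the shell $(j-1,j]$, then (\ref{P}) gives
\[
P(i)=e^{-i-1}+(1-e^{-1})\sum_{j=0}^ie^{j-i}\theta_j .
\]
The means of $P(i)$ under $\Pr_*$ and $\Pr_i$ therefore differ by $(1-e^{-1})\eta>4/\sqrt N$. Under either law, $\Var P(i)\le1/(4N)$. Since $0\le i\le T$, accuracy and Minkowski's inequality give $\E(\wh P(i)-\E P(i))^2\le1/N$. So, under either law, $\wh P(i)$ is within $2/\sqrt N$ of the respective mean with probability at least $3/4$.

Consider the record of a run, consisting of its random choices and the labels it has seen. Its two laws are at total variation distance at least $1/2$. By Pinsker's inequality, the relative entropy of the first with respect to the second is at least $1/2$. Let $n_i$ be the number of distinct pieces examined in the shell $(i-1,i]$. Each newly examined label is independent of the past, so the chain rule shows that this relative entropy equals
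\[
-\tfrac12\ln(1-4\eta^2)\,\E_*n_i\le3\eta^2\,\E_*n_i=\frac{147}{N}\,\E_*n_i .
\]
Hence $\E_*n_i\ge N/294$. Summing over $i$, the mean number of simulations under $\Pr_*$ is at least $mN/294$. The same bound then holds for some fixed labelling.
\end{proof}

Let $m^*$ be the larger of the two values of $m_{\rm eq}$ in Lemmas \ref{thin} and \ref{thick}. Since $m\ge\frac12\min\{k,1+T\}$, Lemma \ref{thick} gives $\min\{k,1+T\}\le588\,m^*$. It also gives $m^*\ge1/294\ge1/(2N)$, so Lemma \ref{thin} yields $T/\sqrt N\le12\,m^*$. Adding the two inequalities proves the theorem. \qed

\end{document}
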